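\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ReLU}{ReLU}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\title{Relocation of compact sets in $\R^n$ by shears and linear separability of datasets in $\R^n$ by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhou and Zhou showed that a deep neural network (DNN) of width $n+1$, with Leaky-ReLU, ELU or SELU activation, can linearly separate any finite family of disjoint compact subsets of $\R^n$. We give a one-page proof that uses neither differential topology nor an approximation theorem. One sorts a finite sample of the data by distance from the origin and, for each sample point in turn, clamps one extra coordinate between two explicit affine functions.

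We also give self-contained proofs of their companion results. Compact sets lying in disjoint balls are relocated into arbitrary open sets by one flow and two shears, and a DNN of width $n$ can carry out the same relocation.
\end{abstract}

\section{Introduction}

Disjoint datasets may be nested or linked, and a narrow network has little room in which to pull them apart. Yang, Zhou and Zhou~\cite{yzz} proved that one spare dimension always suffices: mutually disjoint compact sets $K_1,\dots,K_m\subset\R^n$ have linearly separable images under some width-$(n+1)$ DNN \cite[Theorem~4.9]{yzz}. They reach this result through a theorem on relocating compact sets by diffeomorphisms \cite[Theorem~3.5]{yzz}. Two questions about the proofs guide the present paper.

\begin{question}\label{q:network}
Can the separating network be written down from the data, without appeal to a universal approximation theorem?
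\end{question}

\begin{question}\label{q:relocation}
Can the sets be relocated all at once, without routing each of them around the others?
\end{question}

The earlier proofs of separability known to us pass through a universal approximation theorem for narrow networks, and that theorem holds the difficulty. In \cite{yzz} it is Hwang's approximation of diffeomorphisms~\cite{hwang}. In the shorter argument of Ren and Lim \cite[Theorem~D.1]{renlim} it is the theorem of Hanin and Sellke~\cite{hs}.

Our main contribution is a positive answer to Question~\ref{q:network}. We keep the clamping operation of Hanin and Sellke, but replace their geometric induction by sorting and the identity
\[
2\langle p,p-x\rangle=\norm{x-p}^2+\norm{p}^2-\norm{x}^2 .
\]
The left side is affine in $x$, and it dominates $\norm{x-p}^2$ whenever $\norm{x}\le\norm{p}$. The complete proof of the width-$(n+1)$ theorem consists of Lemmas~\ref{lem:sort} and~\ref{lem:activation} and Theorem~\ref{thm:main}, and can be read directly after the definitions.

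Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:relocation} answers Question~\ref{q:relocation}. Section~\ref{sec:dnn} proves the width-$(n+1)$ theorem, illustrates it on the Hopf link, and ends with the width-$n$ theorem of \cite{yzz}, which is the only place where Section~\ref{sec:relocation} is needed.

\section{Preliminaries and Notation}\label{sec:prelim}

We work in the setting of \cite{yzz}, which we now recall.

\subsection{Basic concepts of Differential Topology}

\begin{definition}[Ball]
We write $B^n(p,r)$ for the open Euclidean ball of center $p$ and radius $r$. An \textbf{open $n$-ball} is the image of a smooth embedding $\psi:B^n(0,1)\to\R^n$.
\end{definition}

The closed balls of \cite{yzz} are the sets $\psi(\overline{B^n(0,1)})$, where $\psi$ embeds a neighborhood of the closed unit ball. Finitely many disjoint closed balls lie in disjoint open $n$-balls $\psi_i(B^n(0,1+\delta))$ for small $\delta>0$, so our statements cover both kinds.

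\begin{definition}[Flow map]
A \textbf{flow map} is the time-$t$ map, for some $t\in\R$, of a complete smooth vector field on $\R^n$. It is a diffeomorphism of $\R^n$.
\end{definition}

\subsection{Neural Network Architectures}

\begin{definition}[Activation function]
The \textbf{activation} $\sigma$ satisfies $\sigma(t)=t$ for $t\ge0$. For $t<0$ it is given by
\[
\sigma(t)=\alpha t\quad(\text{Leaky-ReLU},\ 0<\alpha<1)
\qquad\text{or}\qquad
\sigma(t)=\alpha(e^t-1)\quad(\text{ELU},\ \alpha>0).
\]
The type of $\sigma$ and the value of $\alpha$ are arbitrary, and are fixed throughout. We also put $\ReLU(t)=\max\{0,t\}$.
\end{definition}

\begin{definition}[DNN and width]
A \textbf{width-$d$ DNN} is a map $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$ with $L\ge1$, where the $T_i$ are affine and each $\sigma$ acts coordinatewise on a space of dimension at most $d$.
\end{definition}

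Adjacent affine maps merge, so a composition of width-$d$ DNNs is a width-$d$ DNN. The SELU activation is $\lambda\cdot\mathrm{ELU}$ with $\lambda>0$, and $\lambda$ can be absorbed into the next affine map. Thus SELU and ELU give the same DNNs, and every result below holds for SELU too.

\begin{definition}[Linear separability]
Sets $A_1,\dots,A_m\subset\R^d$ are \textbf{linearly separable} if a nonzero linear functional maps them into mutually disjoint open intervals. They are then separated by $m-1$ parallel hyperplanes.
\end{definition}

\section{Relocation of Compact Sets by Diffeomorphisms}\label{sec:relocation}

In \cite{yzz} the sets are compressed and then carried, one after another, along chains of balls that avoid the remaining sets. We keep the compression. For the transport we use the classical device of interpolating by shears, familiar from automorphisms of affine space (see \cite[Proposition~1]{arzh}). It needs no paths and no connectedness of complements.

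\begin{lemma}\label{lem:shears}
Let $n\ge2$, and let $D_1,\dots,D_m$ and $U_1,\dots,U_m$ be nonempty open subsets of $\R^n$. There are points $p_i\in D_i$ and a composition $S$ of two flow maps such that $S(p_i)\in U_i$ for all $i$.
\end{lemma}

\begin{proof}
Write $\R^n=\R\times\R^{n-1}$. Choose $p_i=(s_i,y_i)\in D_i$ with the $s_i$ distinct, and $(s_i',y_i')\in U_i$ with the $y_i'$ distinct. Take smooth maps $a:\R\to\R^{n-1}$ and $b:\R^{n-1}\to\R$ with $a(s_i)=y_i'-y_i$ and $b(y_i')=s_i'-s_i$. The shears
\[
S_1(s,y)=(s,\,y+a(s)),\qquad S_2(s,y)=(s+b(y),\,y)
\]
are the time-one maps of the complete fields $(0,a(s))$ and $(b(y),0)$, and $S=S_2\circ S_1$ sends $p_i$ to $(s_i',y_i')$.
\end{proof}

Once $S$ is fixed, a single flow compresses all the sets far enough. This gives \cite[Theorem~3.5]{yzz}, with targets that may also meet the original balls. The condition $n\ge2$, which the proof in \cite{yzz} uses as well, cannot be dropped, since diffeomorphisms of the line are monotone.

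\begin{theorem}\label{thm:relocation}
Let $n\ge2$, let $D_1,\dots,D_m$ be mutually disjoint open $n$-balls, and let $K_i\subset D_i$ be compact. For any nonempty open sets $U_1,\dots,U_m\subset\R^n$ there is a diffeomorphism $H$ of $\R^n$, composed of three flow maps, such that $H(K_i)\subset U_i$ for all $i$.
\end{theorem}

\begin{proof}
Take $p_i$ and $S$ from Lemma~\ref{lem:shears}, and write $D_i=\psi_i(B^n(0,1))$ and $p_i=\psi_i(c_i)$. Choose $\theta<1$ so that $B^n(0,\theta)$ contains every $c_i$ and every $\psi_i^{-1}(K_i)$. Let $\eta$ be a smooth function with compact support in $B^n(0,1)$ that equals $1$ on $B^n(0,\theta)$. Push the field $\eta(z)(c_i-z)$ forward to $D_i$ by $\psi_i$, and extend by zero outside $\bigcup_i D_i$. The resulting field is smooth and compactly supported, hence complete. By convexity of $B^n(0,\theta)$, its flow satisfies
\[
\phi_t(\psi_i(z))=\psi_i\bigl(c_i+e^{-t}(z-c_i)\bigr),\qquad z\in B^n(0,\theta),\ t\ge0 .
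\]
For large $t$, therefore, each $\phi_t(K_i)$ lies in the neighborhood $S^{-1}(U_i)$ of $p_i$. Put $H=S\circ\phi_t$.
\end{proof}

One more dimension removes the hypothesis on balls. This is \cite[Theorem~3.6]{yzz}, and we prove it with the lifting used in \cite[Example~4.8]{yzz}.

\begin{theorem}
For mutually disjoint compact sets $K_1,\dots,K_m\subset\R^n$, $n\ge1$, there is a smooth embedding $E:\R^n\to\R^{n+1}$ such that the sets $E(K_i)$ can be carried into any prescribed nonempty open sets by a diffeomorphism of $\R^{n+1}$.
\end{theorem}

\begin{proof}
Let $B^n(0,R)$ contain all the $K_i$, let $f$ be a smooth function equal to $i$ on $K_i$, and put $E(x)=(x,3Rf(x))$. The sets $E(K_i)$ lie in the disjoint balls $B^{n+1}((0,3Ri),R)$, so Theorem~\ref{thm:relocation} applies.
\end{proof}

\section{Linear separability by DNNs}\label{sec:dnn}

The argument for width $n+1$ in \cite{yzz} combines lifting and relocation with the extension theorem of Palais~\cite{palais} and the approximation theorem of Hwang~\cite{hwang}. The latter builds on Teshima et al.~\cite{teshima}, and was carried over to ELU and SELU in~\cite{yzzwidth}. For Leaky-ReLU one can instead use the approximation theorem of Li et al.~\cite{ldjc}, which is proved by discretizing flows.

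The shortest earlier route we know is that of Ren and Lim~\cite{renlim}. They extend the label function continuously and quote the ReLU theorem of Hanin and Sellke~\cite{hs}. One can then change the activation as in \cite{kmp,yzzwidth}. Hanin and Sellke work outward, repeatedly clamping a function between two affine functions. On a finite set they add one extreme point at a time \cite[Proposition~4]{hs}. On a compact set they need an extension lemma for small triangles and cones \cite[Lemma~5]{hs}, a construction with chords and tangents, coverings of spheres, and an induction over slowly growing radii.

The clamps and the outward order in the next lemma are theirs. The new point is that, with the bounds \eqref{eq:u}, any sufficiently fine finite sample controls the whole compact set, so that none of this geometry is required.

\begin{lemma}\label{lem:sort}
Let $K_1,\dots,K_m\subset\R^n$ be mutually disjoint compact sets with union $K$, let $f:K\to\R$ equal $i$ on $K_i$, and let $\epsilon>0$. There are affine functions $a_1,b_1,\dots,a_N,b_N$ on $\R^n$ such that the recursion
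\begin{equation}\label{eq:clamp}
g_0=0,\qquad g_k=\max\{a_k,\min\{b_k,g_{k-1}\}\}
\end{equation}
gives $\sup_K|g_N-f|<\epsilon$.
\end{lemma}

\begin{proof}
The $K_i$ are bounded and lie at positive distances from one another, so there are $R,M>0$ with
\[
\norm{x}\le R\quad\text{and}\quad |f(x)-f(p)|\le M\norm{x-p}^2\qquad\text{for all }x,p\in K.
\]
Fix $r>0$ with $8MRr<\epsilon$. Choose $p_1,\dots,p_N\in K$ such that every point of $K$ is within $r$ of one of them, and sort them so that $\norm{p_1}\le\dots\le\norm{p_N}$. Put $a_k=f(p_k)-u_k$ and $b_k=f(p_k)+u_k$, where
\begin{equation}\label{eq:u}
u_k(x)=2M\bigl(\langle p_k,p_k-x\rangle+Rr\bigr)
=M\bigl(\norm{x-p_k}^2+\norm{p_k}^2-\norm{x}^2+2Rr\bigr).
\end{equation}

Let $x\in K$, and pick $j$ with $\norm{x-p_j}\le r$. For $k\ge j$ we have $\norm{x}^2-\norm{p_k}^2\le\norm{x}^2-\norm{p_j}^2\le2Rr$, whence
\[
u_k(x)\ge M\norm{x-p_k}^2\ge|f(x)-f(p_k)|.
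\]
So for $k\ge j$ the interval $I_k=[a_k(x),b_k(x)]$ contains $f(x)$, and $g_k(x)$ is the point of $I_k$ nearest to $g_{k-1}(x)$. The interval $I_j$ has length $2u_j(x)\le8MRr$, so $|g_j(x)-f(x)|\le8MRr$, whatever happened before step $j$. For $k>j$ the value $g_k(x)$ lies between $g_{k-1}(x)$ and $f(x)$, so the error never grows again.
\end{proof}

To turn \eqref{eq:clamp} into a network we need two standard observations (compare \cite{hs,kmp,yzzwidth}).

\begin{lemma}\label{lem:activation}
\leavevmode
\begin{enumerate}
\item There are width-$1$ DNNs $\rho_\nu$ that converge to $\ReLU$ uniformly on bounded sets.
\item Let $\rho:\R\to\R$ be a width-$1$ DNN. On any compact subset of $\R^d$, the map that applies $\rho$ to one coordinate and fixes the others agrees with a width-$d$ DNN.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For Leaky-ReLU take the $\nu$-fold iterate of $\sigma$, which equals $\alpha^\nu t$ for $t<0$. For ELU take $\sigma(\nu t)/\nu$, which is within $\alpha/\nu$ of $\ReLU(t)$.

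(2) Add a constant to the other coordinates so that they are positive on the compact set. They then pass through every $\sigma$ unchanged, and the constant is subtracted at the end.
\end{proof}

We can now prove the main theorem, \cite[Theorem~4.9]{yzz}. As in \cite[Proposition~2]{hs}, $n$ neurons carry the input while the last one runs the recursion.

\begin{theorem}\label{thm:main}
Let $K_1,\dots,K_m\subset\R^n$, $n\ge1$, be mutually disjoint compact sets, and let $0<\epsilon\le1/2$. For each of the activations Leaky-ReLU, ELU and SELU there is a width-$(n+1)$ DNN $\Phi:\R^n\to\R^{n+1}$ such that
\[
\Phi(x)\in\{x\}\times(i-\epsilon,\,i+\epsilon)\qquad\text{for all }x\in K_i,\ i=1,\dots,m.
\]
In particular, $\Phi(K_1),\dots,\Phi(K_m)$ are linearly separable, and $\Phi$ is injective on $\bigcup_iK_i$.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:sort}. Start from $(x,y)=(x,0)$ and, for $k=1,\dots,N$, make the two updates
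\[
y\mapsto b_k(x)-\ReLU(b_k(x)-y),\qquad y\mapsto a_k(x)+\ReLU(y-a_k(x)).
\]
They compute the minimum and the maximum in \eqref{eq:clamp}, so the output is $(x,g_N(x))$.

Now replace $\ReLU$ by $\rho_\nu$. By induction over the $2N$ updates, the last coordinate of the output tends to $g_N$ uniformly on $K$ as $\nu\to\infty$. Fix $\nu$ so large that it differs from $f$ by less than $\epsilon$ on $K$. Each update consists of an affine map of $\R^{n+1}$, an application of $\rho_\nu$ to the last coordinate, and another affine map. By Lemma~\ref{lem:activation}(2) it agrees with a width-$(n+1)$ DNN on the compact image of $K$ that it receives. Composing these DNNs with $x\mapsto(x,0)$ gives $\Phi$.
\end{proof}

The same argument proves the scalar density theorem of \cite{hs}, though not its depth estimate. As in the usual proof of Korovkin's theorem, any continuous $f:K\to\R$ satisfies $|f(x)-f(p)|\le\epsilon+M\norm{x-p}^2$ for some $M$. Adding $\epsilon$ to each $u_k$ then gives $\sup_K|g_N-f|<3\epsilon$.

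The constants are easy to find in practice, as the link studied in \cite{yzz} shows.

\begin{example}
Consider the Hopf link
\[
K_1=\{x\in\R^3:(x_1+1)^2+x_2^2=4,\ x_3=0\},\quad
K_2=\{x\in\R^3:(x_1-1)^2+x_3^2=4,\ x_2=0\}.
\]
The circles are at distance $2$, so we may take $M=1/4$ and $R=3$. Eighty equally spaced points on each circle form a sample with $r=0.08$. Sort these $160$ points by norm and run \eqref{eq:clamp} with $u_k(x)=\frac12\langle p_k,p_k-x\rangle+0.12$. Then $|g_{160}-i|\le0.48$ on $K_i$. For large $\nu$, the hyperplane $x_4=3/2$ separates the images of the two circles under the resulting width-$4$ DNN. No training is involved. \hfill$\triangle$
\end{example}

We turn finally to width $n$, which plays no part in the proof above. The map $H$ of Theorem~\ref{thm:relocation} is already a composition of flow maps, so the approximation of general diffeomorphisms in \cite{hwang,teshima} is not needed. The next lemma is assembled from known ideas. Its Leaky-ReLU case, including the one-dimensional step, goes back to Duan et al.~\cite{dljc}. The generation of all polynomial fields from affine and quadratic ones appears in \cite{clt,caitai}. We include a proof that covers each fixed activation.

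\begin{lemma}\label{lem:flows}
For $n\ge2$, every flow map of $\R^n$ is a limit of width-$n$ DNNs, uniformly on compact sets.
\end{lemma}

\begin{proof}
Let $\mathcal G_d$ be the closure of the width-$d$ DNNs $\R^d\to\R^d$ under uniform convergence on compact sets. It is closed under composition.

\emph{Step 1: $\exp\in\mathcal G_1$.} For ELU we have $e^t=e^c(1+\sigma(t-c)/\alpha)$ whenever $t\le c$. For Leaky-ReLU we have $\sigma^{-1}(t)=-\sigma(-t)/\alpha$, so $t\mapsto c+\sigma^k(t-c)$ is a width-$1$ DNN for every iterate $\sigma^k$, $k\in\mathbb Z$. Applied after an increasing function, this map multiplies the slopes below level $c$ by $\alpha^k$. Working from right to left, we obtain every continuous function with finitely many affine pieces whose slopes are integer powers of $\alpha$. Two such pieces can replace any chord of positive slope. These increasing functions therefore interpolate $\exp$ on any finite grid, and monotonicity gives $\exp\in\mathcal G_1$.

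\emph{Step 2: admissible fields.} Let $W$ be the set of smooth vector fields $X$ on $\R^n$ such that, for every compact $C$,
\[
\inf_{F\in\mathcal G_n}\ \sup_C\norm{F-\id-hX}=o(|h|)\qquad\text{as }h\to0,\ h\in\R.
\]
Rescaling $h$ and composing the approximating maps show that $W$ is a vector space. It contains the affine fields. It also contains every smooth field that is a locally uniform limit of its members, since replacing $X$ by $Y$ changes the left side by at most $|h|\sup_C\norm{X-Y}$. If $X\in W$ and $T$ is a diffeomorphism with $T,T^{-1}\in\mathcal G_n$, then the maps $T^{-1}\circ F\circ T$ show that $T^*X=(DT)^{-1}(X\circ T)$ lies in $W$.

If $X\in W$ is complete, its flow maps $\phi_t$ lie in $\mathcal G_n$ by Euler's method. Indeed, after rescaling $X$ we may take $t=1$. Given a compact $C$, let $C'$ be the closed $1$-neighborhood of $\bigcup_{0\le s\le1}\phi_s(C)$, and let $\Lambda$ be a Lipschitz constant of $X$ on $C'$. For $h=1/\nu$ choose $F_h\in\mathcal G_n$ with $F_h=\id+hX+o(h)$ on $C'$. The errors $\delta_j=\sup_C\norm{F_h^j-\phi_{jh}}$ satisfy $\delta_0=0$ and, as long as $\delta_j\le1$,
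\[
\delta_{j+1}\le(1+\Lambda h)\delta_j+o(h)\qquad\text{uniformly in }j<\nu .
\]
For large $\nu$, induction gives $\max_{j\le\nu}\delta_j\le e^\Lambda\nu\,o(h)$, which tends to $0$.

\emph{Step 3: every smooth field lies in $W$.} By the Weierstrass theorem it suffices to treat polynomial fields. Suppose that $x_1^ke_1\in W$. Linear changes of variables give $\langle w,x\rangle^kv\in W$ whenever $\langle w,v\rangle=1$. For fixed $w\ne0$ these $v$ span $\R^n$, and the powers $\langle w,x\rangle^k$ span the homogeneous polynomials of degree $k$. So $W$ then contains all homogeneous polynomial fields of degree $k$.

Since $(e^{2ht}-1)/(2h)=t+ht^2+O(h^2)$, Step~1 and Lemma~\ref{lem:activation}(2) give $x_1^2e_1\in W$. Thus $W$ contains all fields of degree at most $2$. By Step~2, the mutually inverse flow maps $T_\pm(x)=x\pm x_1^2e_2$ lie in $\mathcal G_n$. Now assume that $W$ contains all fields of degree at most $k$, where $k\ge2$, and take $X=x_1^{k-2}x_2(x_1e_1+x_2e_2)$. Then
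\[
T_\pm^*X=x_1^{k-2}(x_2\pm x_1^2)\bigl(x_1e_1+(x_2\mp x_1^2)e_2\bigr),
\qquad T_+^*X-T_-^*X=2x_1^{k+1}e_1 .
\]
Hence $x_1^{k+1}e_1\in W$, which completes the induction. The lemma now follows from Step~2.
\end{proof}

Together with Theorem~\ref{thm:relocation}, this recovers \cite[Lemma~4.2 and Theorem~4.3]{yzz}.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:relocation}, there is a width-$n$ DNN $\Psi:\R^n\to\R^n$ with $\Psi(K_i)\subset U_i$ for all $i$. Consequently, if a compact dataset $D$ is covered by the $D_i$ and each $D\cap D_i$ carries a single label, then a width-$n$ DNN makes the label classes linearly separable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flows}, the map $H$ of Theorem~\ref{thm:relocation} is a limit of width-$n$ DNNs, uniformly on $\bigcup_iK_i$. Each $H(K_i)$ is a compact subset of the open set $U_i$, so any sufficiently close DNN will do. For the second assertion, the sets $K_i=D\cap D_i=D\setminus\bigcup_{j\ne i}D_j$ are compact. Number the labels by integers, let $\ell_i$ be the label of $K_i$, and take $U_i=\{x:|x_1-\ell_i|<1/2\}$.
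\end{proof}

\end{document}
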